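# HOW DEEP IS AN INFINITELY DEEP NETWORK? THE EXACT COST OF EVALUATING WIDE NEURAL ODEs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Neural ODE is a residual network with infinitely many layers and shared weights, yet any implementation can apply those weights only finitely often. We determine the smallest error that can be reached with $L$ applications. For wide Neural ODEs with Gaussian weights and a piecewise smooth activation, the optimal mean squared error over all adaptive algorithms is asymptotically the tail of a spectrum built from the forward and backward kernels of the Gaussian process limit. We compute this tail, including its constant. If the $k$-th derivative of the activation jumps, the optimal order of accuracy is $2k+3/2$, which is $7/2$ for ReLU and $11/2$ for ELU. For ReLU, an explicit Galerkin scheme attains order $7/2$, while no Runge–Kutta, multistep or extrapolation method can exceed order $2$. For arbitrary weights of bounded norm, including trained ones, the same scheme has order $5/2$ at every width, and no deterministic algorithm does better.

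## 1 INTRODUCTION

Wide neural networks at initialization behave like Gaussian processes, a fact known as the NNGP correspondence. The paper *Infinitely Deep Residual Networks: Unveiling Wide Neural ODEs as Gaussian Processes*, cited below as IDRN, extends this correspondence to Neural ODEs (Chen et al., 2018). With a scalar output, its model is

$$f=\frac{1}{\sqrt n}\,v^\top\phi(h(T)),\qquad \dot h(t)=W\phi(h(t)),\quad t\in[0,T],\qquad h(0)=g:=Ux. \tag{1}$$

Here $W\in\mathbb R^{n\times n}$ is shared across depth and $\phi$ acts coordinatewise. The argument of IDRN rests on Euler's method: a weight-tied ResNet with $L$ layers reproduces (1) with error $O(1/L)$, whatever the width.

This raises a basic question about the model. How many layers does its infinite depth really cost? Chen et al. (2018) proposed the number of evaluations of the vector field as the analogue of depth, and much later work tries to reduce that number (Finlay et al., 2020; Kelly et al., 2020). Classical convergence orders do not settle the matter. In a wide ReLU network, many neurons change sign during every time step, so smoothness fails on every step and there are too many events to locate one at a time.

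We answer the question for all algorithms that reach $W$ through $L$ matrix–vector products. Our contributions are as follows.

- **The optimal error.** Theorem 4.6, our main result, gives the exact asymptotic error of the best algorithm for wide Gaussian Neural ODEs. The lower bound allows adaptivity, randomness, products with $W^\top$ and unlimited computation.
- **An explicit solver of optimal order.** For ReLU, Algorithm 1 attains the optimal order $7/2$ with $O(n)$ extra operations per product (Theorem 4.4).
- **A barrier for the usual solvers.** Methods that combine evaluations linearly have order at most $2$ on the same networks, even with adaptive or learned coefficients (Theorem 4.8).
- **Arbitrary weights.** Algorithm 1 has order $5/2$ uniformly over the width and over weights of bounded norm. This is optimal among deterministic algorithms, for ReLU and also for smooth rectifiers such as GELU (Theorem 4.1).

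## 2 RELATED WORKS

**Wide Neural ODEs**: The Gaussian description of random recurrent dynamics goes back to Sompolinsky et al. (1988). Width and depth limits with shared weights are studied in IDRN and by Muça Cirone et al. (2023). Gao et al. (2025) derive the Neural Tangent Kernel (NTK) of (1) for activations with a Lipschitz derivative. IDRN and Gao et al. use the first-order Euler bound as a tool, and do not ask whether it can be improved.

**Nonsmooth integration**: For piecewise smooth equations, Griewank et al. (2017) integrate piecewise linear models of the vector field exactly. They obtain order two in general, and order three by extrapolation along a fixed trajectory with finitely many kinks. Algorithm 1 is the continuous Galerkin method (Hulme, 1972; see also Hairer, 2010), with exact integrals and a fixed number of Picard iterations. That integrals can be more informative than point evaluations is known from Kacewicz (1984). What is new here is the width-uniform orders of this method and their optimality.

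**Query complexity**: Matrix–vector lower bounds are known for eigenvectors and linear systems (Simchowitz et al., 2018; Braverman et al., 2020; Dereziński et al., 2026), and for first-order statistical estimation (Celentano et al., 2020). For linear problems with a Gaussian prior, optimal errors are classically eigenvalue tails (Traub et al., 1988). Bounding a conditional variance by a projected gradient is the idea behind active subspaces (Constantine et al., 2014). Our problem is nonlinear, and the informative directions depend on the unknown matrix. The two auxiliary lower bounds use a resisting oracle (Nemirovski & Yudin, 1983) and the difficulty of approximating a strongly convex function by a few affine pieces (as in Yarotsky, 2017).

## 3 PRELIMINARY AND OVERVIEW OF RESULTS

For $y,z\in\mathbb R^n$, write $\langle y,z\rangle=y^\top z/n$ and $|y|^2=\langle y,y\rangle$. For a path, write $\|y\|^2=\int_0^T|y(t)|^2dt$. For an orthogonal projection $P$, put $P^\perp=I-P$. Constants $c,C>0$ may depend on $\phi$ and $T$, but not on the width or the number of steps.

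By *Gaussian initialization* we mean independent entries

$$W_{ij}\sim\mathcal N(0,1/n),\qquad g_i,\ v_i\sim\mathcal N(0,1). \tag{2}$$

For a fixed input $x\ne0$, the general variances of IDRN reduce to (2) by rescaling $T$, $\phi$ and $f$.

**Definition 3.1.** *A **solver with $L$ products** knows $\phi,T,g,v$. It requests at most $L$ products $Wy$ or $W^\top y$, and returns an estimate of $f$ or of $h(T)$. Each request and the estimate may be any measurable function of the earlier answers and an independent random seed.*

This includes every black-box ODE solver with $L$ evaluations, and every network that applies $W$ in $L$ layers, whatever it does between them.

**Definition 3.2.** *A nondecreasing $\phi\in C^{k-1}(\mathbb R)$ has a **kink of order** $k\ge1$ if it is $C^{k+1}$ on each of $(-\infty,0]$ and $[0,\infty)$, its derivatives of orders $1,\dots,k+1$ are bounded there, and*
$$\kappa:=\phi^{(k)}(0+)-\phi^{(k)}(0-)\neq0 .$$

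ReLU, leaky ReLU and SELU have $k=1$. Standard ELU and softsign have $k=2$. We set $\phi'(0)=\phi'(0-)$.

**Theorem 3.3** (Informal version of Theorem 4.6). *For a kink of order $k$, the best solver with $L$ products evaluates a wide Gaussian Neural ODE with root mean squared error asymptotic to an explicit constant times $L^{-(2k+3/2)}$.*

For ReLU, the results on the hidden state $h(T)$ compare as follows.

| Solvers | Weights | Error at large width |
|---|---|---|
| Euler ResNet (IDRN) | Gaussian | $O(L^{-1})$ |
| Best linear solver | Gaussian | $\Theta(L^{-2})$ |
| Best deterministic solver | worst case | $\Theta(L^{-5/2})$ |
| Best solver | Gaussian | $\Theta(L^{-7/2})$ |

The main proof has three steps. After $L$ products, the unexplored part of $W$ is still Gaussian, and the products can account for at most $L$ singular directions of $\nabla_Wf$. A short preliminary run determines the rest of this gradient so well that the Gaussian Poincaré inequality becomes an asymptotic equality. Finally, the singular values of the gradient are governed by the zeros of a single neuron in the Gaussian process limit.

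## 4 MAIN RESULTS

### 4.1 AN OPTIMAL SOLVER FOR ARBITRARY WEIGHTS

Divide $[0,T]$ into $M$ cells $J_\ell=[t_\ell,t_{\ell+1}]$ of length $\beta=T/M$. Let $\Pi$ be the $L^2$ projection onto functions that are polynomials of degree at most $k$ on each cell. It acts on each neuron separately.

---
**Algorithm 1:** Galerkin ResNet of degree $k$

Set $\hat h(0)=g$. For $\ell=0,\dots,M-1$:

1. Set $y^0\equiv\hat h(t_\ell)$ on $J_\ell$.
2. For $j=0,\dots,2k+1$, set $y^{j+1}(t)=\hat h(t_\ell)+W\int_{t_\ell}^t\Pi\phi(y^j)$.
3. Set $\hat h=y^{2k+2}$ on $J_\ell$.
---

Each iteration multiplies $k+1$ coefficient vectors by $W$. Degree one therefore costs at most $8M$ products. For ReLU, its projections are integrals of positive parts of quadratics, which have closed forms. The following result is proved in Appendix B.

**Theorem 4.1.** *Let $\phi$ be Lipschitz, with $\phi'$ of bounded variation.*

*(i) For every $n$, every $g$ and every $W$ with $\|W\|_{op}\le1$, Algorithm 1 of degree one satisfies*
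$$|\hat h(T)-h(T)|\le C(1+|g|)M^{-5/2}.$$

*(ii) Suppose also that $\phi'(-\infty)=0$ and $\phi'(+\infty)=1$. If $n\ge28L$, then every deterministic solver with $L\ge1$ products estimates $h(T)$ with error at least $c(1+|g|)L^{-5/2}$ for some $g$ and some $W$ with $\|W\|_{op}\le1$.*

Both parts cover ReLU, ELU, softplus, GELU and SiLU. Other bounds on $\|W\|_{op}$ are absorbed into $T$. Since $n$ products reveal $W$, the deterministic worst-case cost of a small relative error $\varepsilon$ is $\Theta(\min\{n,\varepsilon^{-2/5}\})$.

### 4.2 THE FORWARD AND BACKWARD KERNELS

From now on, assume (2) and a kink of order $k$. The adjoint state $\lambda$ solves

$$\dot\lambda=-\phi'(h)\odot W^\top\lambda,\qquad \lambda(T)=\phi'(h(T))\odot v. \tag{3}$$

We need the following version of the known width limit. Appendix C proves it, allowing for a discontinuous $\phi'$.

**Proposition 4.2.** *(i) There is a centered Gaussian process $u_t=u_0+\xi_t$, with $u_0\sim\mathcal N(0,1)$ independent of $\xi$, such that*
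$$\mathbb E\,\dot\xi_s\dot\xi_t=\Sigma(s,t):=\mathbb E\,\phi(u_s)\phi(u_t).$$
*The empirical law of the paths $h_1,\dots,h_n$ converges in probability to the law of $u$, in the quadratic Wasserstein distance over $H^1[0,T]$.*

*(ii) Put $\Gamma(s,t)=\mathbb E\,\phi'(u_s)\phi'(u_t)$, and let $D$ solve*
$$D(s,t)=\Gamma(T,T)+\int_s^T\!\!\int_t^T\Gamma(s',t')D(s',t')\,dt'ds'. \tag{4}$$
*Then $\langle\phi(h(s)),\phi(h(t))\rangle\to\Sigma(s,t)$ and $\langle\lambda(s),\lambda(t)\rangle\to D(s,t)$ in probability, uniformly in $s,t$.*

The value $\Sigma(T,T)$ is the NNGP variance. Regard $\Sigma$ and $D$ as operators on $L^2[0,T]$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $D^{1/2}\Sigma^{1/2}$. The total $\sum_js_j^2=\iint\Sigma D$ is the contribution of $W$ to the diagonal of the NTK. Define

$$q(t)=\mathbb Eu_t^2=1+\int_0^t\!\!\int_0^t\Sigma,\qquad \varsigma(t)^2=\operatorname{Var}(\dot u_t\mid u_t)=\Sigma(t,t)-\frac{\dot q(t)^2}{4q(t)}.$$

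**Theorem 4.3.** *As $j\to\infty$, we have $s_j\sim(A/j)^{2k+2}$, where*
$$A=\frac1\pi\int_0^T\left(\frac{2^{2k-1}\,k!\,(k-1)!\;\kappa^4\,\varsigma(t)^{4k}\,D(t,t)}{\pi^2\,q(t)}\right)^{\frac1{4k+4}}dt\in(0,\infty). \tag{5}$$

The proof is in Appendix D.

### 4.3 SUPERCONVERGENCE AT GAUSSIAN INITIALIZATION

At Gaussian initialization, Algorithm 1 gains a full order. Its leading error oscillates within each cell, and cancels for every neuron that stays away from the kink on that cell. Appendix E makes this precise.

**Theorem 4.4.** *If $k=1$, then Algorithm 1 of degree one satisfies*
$$\limsup_{n\to\infty}\mathbb E|\hat h(T)-h(T)|^2\le CM^{-7}.$$
*The same bound holds for the mean squared error of the output $n^{-1/2}v^\top\phi(\hat h(T))$.*

### 4.4 THE EXACT OPTIMAL ERROR

For two paths, write $y\otimes z=\frac1n\int_0^Ty(t)z(t)^\top dt$. The gradient of $f$ with respect to the standard Gaussian matrix $\sqrt nW$ is

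$$G=\lambda\otimes\phi(h). \tag{6}$$

For a given solver, let $Q$ be the projection onto the span of the vectors it multiplies by $W$. Let $P$ be the corresponding projection for $W^\top$.

**Lemma 4.5.** *For each large $M$ there is a solver with at most $4(k+1)^2M$ products, with projections $P_0,Q_0$, that computes a matrix $\hat G$ satisfying*
$$\limsup_{n\to\infty}\mathbb E\|P_0^\perp(G-\hat G)Q_0^\perp\|_F^2\le CM^{-(4k+3)-2/3}.$$

The extra factor $M^{-2/3}$ lets this preliminary run use a vanishing fraction of the budget. Let $\mathrm{MSE}_n(L)$ be the infimum of $\mathbb E(\hat f-f)^2$ over all solvers with $L$ products. Appendix F proves the lemma and our main theorem.

**Theorem 4.6.** *Assume (2) and a kink of order $k$. As $L\to\infty$, both $\liminf_n\mathrm{MSE}_n(L)$ and $\limsup_n\mathrm{MSE}_n(L)$ equal*
$$(1+o(1))\sum_{j>L}s_j^2=(1+o(1))\,\frac{A^{4k+4}}{4k+3}\,L^{-(4k+3)}. \tag{7}$$

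**Remark 4.7.** *An estimate of $h(T)$ gives an estimate of $f$ by applying an independent readout $v$, so the lower bound also holds for the hidden state, up to a constant. Thus Algorithm 1 has optimal order when $k=1$. The solver that attains the constant in (7) ends with a conditional expectation, and we make no claim about its arithmetic cost.*

### 4.5 AN ORDER BARRIER FOR LINEAR SOLVERS

Call a solver **linear** if every request has the form $W(\phi'(y)\odot z)$, where $y$ and $z$ lie in the span of $g$ and the earlier answers, and its estimate of $h(T)$ lies in the span of $g$ and all the answers. The coefficients may depend arbitrarily on what the solver has seen.

For ReLU, the choice $z=y$ evaluates the vector field. The class therefore contains Runge–Kutta, multistep and extrapolation methods with any step-size control, and it allows Jacobian–vector products. The following is proved in Appendix G.

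**Theorem 4.8.** *Let $\phi$ be ReLU and assume (2). For every $L\ge1$, any linear solver with $L$ products estimates $h(T)$ with error at least $cL^{-2}$, with probability tending to one as $n\to\infty$. The explicit midpoint rule attains this order.*

## 5 CONCLUSION

The Gaussian process limit of a Neural ODE determines how expensive the model is to evaluate. For ReLU, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-2/7})$ products at Gaussian initialization and $\Theta(\varepsilon^{-2/5})$ in the deterministic worst case. Linear solvers need $\Theta(\varepsilon^{-1/2})$. The Gaussian results send the width to infinity first, and we have not quantified the width they require or tested them numerically. The optimal rates for smooth activations at Gaussian initialization, and for randomized solvers in the worst case, are not settled here.

## REFERENCES

- [IDRN] *Infinitely deep residual networks: Unveiling wide Neural ODEs as Gaussian processes.* Manuscript.
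- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- M. Birman, M. Solomyak. Asymptotic behavior of the spectrum of weakly polar integral operators. *Math. USSR Izv.*, 1970.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.*, 1982.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- R. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
- P. Constantine, E. Dow, Q. Wang. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.*, 2014.
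- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- C. Finlay, J.-H. Jacobsen, L. Nurbekyan, A. Oberman. How to train your Neural ODE. *ICML*, 2020.
- T. Gao, S. Sun, H. Liu, H. Gao. Global convergence in Neural ODEs: Impact of activation functions. *ICLR*, 2025.
- I. Gohberg, M. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators.* AMS, 1969.
- A. Griewank, R. Hasenfelder, M. Radons, T. Streubel. Integrating Lipschitzian dynamical systems using piecewise algorithmic differentiation. arXiv:1701.00745, 2017.
- E. Hairer. Energy-preserving variant of collocation methods. *J. Numer. Anal. Ind. Appl. Math.*, 2010.
- B. Hulme. One-step piecewise polynomial Galerkin methods for initial value problems. *Math. Comp.*, 1972.
- B. Kacewicz. How to increase the order to get minimal-error algorithms for systems of ODE. *Numer. Math.*, 1984.
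- J. Kelly, J. Bettencourt, M. Johnson, D. Duvenaud. Learning differential equations that are easy to solve. *NeurIPS*, 2020.
- N. Muça Cirone, M. Lemercier, C. Salvi. Neural signature kernels as infinite-width-depth-limits of controlled ResNets. *ICML*, 2023.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028, 2014.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- H. Sompolinsky, A. Crisanti, H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 1988.
- J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity.* Academic Press, 1988.
- G. Yang. Tensor Programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
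- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

# A USEFUL MATHEMATICAL RESULTS

Under (2), we have $\mathbb E\|W\|_{op}\le2$ and $\mathbb P(\|W\|_{op}>2+t)\le e^{-nt^2/2}$.

**Lemma A.1** (Master Theorem; Yang, 2020). *Under (2), consider the forward and backward passes of a fixed finite network that is built from $g$, multiplications by $W$ and coordinatewise maps, and that uses $v$ only as its readout. Suppose all coordinatewise maps in both passes are polynomially bounded.*

*Then averages over the neurons of polynomially bounded functions of the computed vectors converge almost surely to their expectations in the following model. The products $Wy$ are centered jointly Gaussian variables with covariances $\lim\langle y,y'\rangle$, and so are the products $W^\top y$. These two families, $g$ and $v$ are mutually independent.*

**Lemma A.2** (Gaussian conditioning; Bolthausen, 2014; Bayati & Montanari, 2011). *Let $\mathcal F$ be generated by $g$, $v$, the seed and the answers of a solver. Given $\mathcal F$, the matrix $W$ has the law of $\mathbb E[W\mid\mathcal F]+P^\perp W'Q^\perp$, where $W'$ is an independent copy of $W$.*

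This follows by induction, since given the past each answer is a fixed linear function of $W$.

**Lemma A.3** (Gaussian variance bounds; see Cacoullos, 1982). *If $F$ is a locally Lipschitz function of a standard Gaussian vector and $\mathbb E\|\nabla F\|_2^2<\infty$, then*
$$\|\mathbb E\nabla F\|_2^2\le\operatorname{Var}F\le\mathbb E\|\nabla F\|_2^2.$$

**Lemma A.4** (Ky Fan; see Gohberg & Krein, 1969, Ch. II). *Let $H$ be a compact operator with $j^\rho s_j(H)\to c<\infty$, where $\rho>0$. The limit is unchanged by adding an operator whose singular values are $o(j^{-\rho})$.*

In particular, one may add a finite-rank operator. One may also multiply by $I+K$ with $K$ compact, since $s_{2j}(KH)\le s_j(K)s_j(H)$, and likewise on the right.

**Lemma A.5.** *Let $N$ be a continuous seminorm of a centered Gaussian vector in a separable Hilbert space, with $\mathbb EN^2\le C$. Let $X\in\mathbb R^d$, $d\le2$, be a continuous linear image of that vector, with density at most $\rho$. Then, for $m\ge1$,*
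$$\mathbb E\big[N^m\mathbf 1\{\|X\|_\infty\le\varepsilon N\}\big]\le C_m\,\rho\,\varepsilon^d .$$

*Proof.* Symmetric convex events are positively correlated under a centered Gaussian law (Royen, 2014). Hence
$$\mathbb P\big(N>j,\ \|X\|_\infty\le\varepsilon(j+1)\big)\le\mathbb P(N>j)\,\rho\,(2\varepsilon(j+1))^d .$$
Multiply by $(j+1)^m$ and sum over $j\ge0$, using the Gaussian tail of $N$. ∎

# B PROOF OF THEOREM 4.1

## B.1 AN ERROR DECOMPOSITION

Here $\phi$ is Lipschitz, the degree $k\ge1$ is arbitrary, and $\|W\|_{op}\le3$. We may assume that $\beta$ is small, since bounded $M$ is covered by enlarging constants. On each cell, $\Pi$ preserves integrals and has an integral kernel bounded by $C/\beta$.

By induction, $\sup_{J_\ell}|y^{j+1}-y^j|\le C(1+|g|)\beta^{j+1}$. Therefore

$$\dot{\hat h}=W(\Pi\phi(\hat h)+d),\qquad \sup_t|d(t)|\le C(1+|g|)\beta^{2k+2}. \tag{8}$$

For a scalar path $y$, define
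$$\mathcal Ry(t)=\int_0^t\Pi^\perp\dot y,\qquad \mathcal J(y)=\sum_\ell\Big|\int_{J_\ell}\big(\phi(y)-\phi(y-\mathcal Ry)\big)\Big| .$$
The function $\mathcal Ry$ vanishes at the nodes. Integration by parts shows that it has mean zero on each cell. Apply $\mathcal R$ and $\mathcal J$ to each neuron, and put
$$R=\mathcal Rh,\qquad e=h-\hat h-R,\qquad \psi=\phi(h)-\phi(\hat h),\qquad \Psi(t)=\int_0^t\psi .$$

**Lemma B.1.** *We have $|\mathcal J(h)|\le C\|R\|$ and*
$$\sup_t|e(t)|+\sup_t|\Psi(t)|\le C\Big(|\mathcal J(h)|+\max_\ell\int_{J_\ell}|R|+(1+|g|)\beta^{2k+2}\Big).$$

*Proof.* The first claim follows from the Lipschitz property of $\phi$. For the second, let $\varepsilon$ denote the bracket. By (8), $\dot e=W(\Pi\psi-d)$. Split $\psi=\psi_0+\psi_1$ with $\psi_0=\phi(h)-\phi(h-R)$, so that $|\psi_0|\le C|R|$ and $|\psi_1|\le C|e|$.

In $\int_0^t\psi_0$ and in $\int_0^t\Pi\psi_0$, the complete cells contribute at most $|\mathcal J(h)|$. The last, incomplete cell contributes at most $C\int_{J_\ell}|R|$. Thus
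$$\sup_{J_\ell}|e|+\sup_{J_\ell}|\Psi|\le C\varepsilon+C\beta\sum_{j\le\ell}\sup_{J_j}|e| .$$
The discrete Gronwall inequality finishes the proof. ∎

## B.2 THE UPPER BOUND

Write $\phi$ as a difference of convex Lipschitz functions. If $\chi$ is one of them, smoothing shows that $(\chi\circ y)''\ge-C|\ddot y|$ as distributions. Also $|(\chi\circ y)'|\le C\sup|\dot y|$. Hence the total variation $V(y)$ of $(\phi\circ y)'$ is at most $C(|\dot y(0)|+\int|\ddot y|)$.

The ODE gives $|\dot h|+|\ddot h|\le C(1+|g|)$ almost everywhere, so

$$\frac1n\sum_iV(h_i)^2\le C(1+|g|)^2. \tag{9}$$

Let $V_\ell$ be the variation inside $J_\ell$. On that cell, $\phi(y)$ is within $\beta V_\ell$ of an affine function. Therefore
$$\|\Pi^\perp\phi(y)\|^2\le\beta^3\sum_\ell V_\ell^2\le\beta^3V(y)^2.$$
It follows that $\|R\|\le\beta\|W\Pi^\perp\phi(h)\|\le C(1+|g|)\beta^{5/2}$. Since $R(T)=0$, Lemma B.1 proves (i).

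## B.3 THE LOWER BOUND

First let $\phi$ be ReLU. Use four blocks of $m=\lfloor n/4\rfloor\ge7L$ neurons, and leave any other neurons at zero. For $\|B\|_{op}\le1$, consider
$$\dot h^0=0,\qquad\dot h^1=\phi(h^0),\qquad\dot h^2=B\phi(h^1),\qquad\dot h^3=\phi(h^2).$$
Its weight matrix has norm one. Start from $h^0_j=1$, $h^1_j=-\tau_j$ with $\tau_j=jT/m$, and $h^2=h^3=0$. Then $h^2=By$, where $y_j(t)=(t-\tau_j)_+^2/2$.

Run the solver with $B=0$. Its requests apply $B$ and $B^\top$ only on subspaces of dimension at most $L$. Let $Q$ and $P$ be the respective projections. If $B=P^\perp BQ^\perp$, the instances $0$, $B$ and $-B$ produce the same answers, and hence the same estimate. Their final states satisfy

$$h^3(T;0)=0,\qquad h_i^3(T;B)+h_i^3(T;-B)=\int_0^T|(By)_i|\,dt. \tag{10}$$

We claim that

$$\int_0^T\|Q^\perp y(t)\|_2\,dt\ge c\sqrt m\,L^{-5/2}. \tag{11}$$

Put $\delta=T/(7L)$ and
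$$z(t)=y(t+3\delta)-3y(t+2\delta)+3y(t+\delta)-y(t).$$
The coordinate $z_j(t)$ is a quadratic B-spline in $\tau_j$. It vanishes unless $\tau_j\in(t,t+3\delta)$, and it is at least $\delta^2/2$ on the middle third of this interval. That third contains at least $m/(14L)$ of the $\tau_j$.

For $s\in[0,\delta]$, the $2L$ vectors $z(s+3\delta l)$, $0\le l<2L$, are therefore orthogonal and have norm at least $c\sqrt mL^{-5/2}$. Any $2L$ orthonormal vectors $e_l$ satisfy $\sum_l\|Q^\perp e_l\|_2\ge\sum_l\|Q^\perp e_l\|_2^2\ge L$. Thus
$$\sum_l\|Q^\perp z(s+3\delta l)\|_2\ge c\sqrt mL^{-3/2}.$$
Integrate over $s\in[0,\delta]$. The left side becomes at most $8\int_0^T\|Q^\perp y\|_2$, which proves (11).

Let $\Xi$ be an $m\times m$ standard Gaussian matrix. The variable $(P^\perp\Xi Q^\perp y)_i$ has variance $P^\perp_{ii}\|Q^\perp y\|_2^2$, and $\sum_i(P^\perp_{ii})^{1/2}\ge m-L$. By (11),
$$\mathbb E\,\frac1m\sum_i\int_0^T|(P^\perp\Xi Q^\perp y)_i|\,dt\ge cL^{-5/2}\,\mathbb E\|\Xi\|_{op}.$$
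Some nonzero realization satisfies this inequality without the expectations. Take $B=P^\perp\Xi Q^\perp/\|\Xi\|_{op}$. By (10), two of the three final states are $cL^{-5/2}$ apart, so the common estimate misses one of them by half that distance.

For general $\phi$, use the input $\rho g$ with $\rho$ large. Then $h/\rho$ solves (1) with activation $\phi(\rho\,\cdot)/\rho$, which tends to ReLU locally uniformly. For fixed $n$, the solutions converge uniformly over $\|W\|_{op}\le1$. The same construction gives error $c\rho L^{-5/2}$, and $1+|\rho g|\le C\rho$. This proves (ii). ∎

# C PROOF OF PROPOSITION 4.2

**Conventions.** We work on the event $\{\|W\|_{op}\le3,\ |g|\le2\}$, whose probability tends to one. Let $\mathbb E_v$ denote expectation over $v$ alone. We write $Y\lesssim\varepsilon_M$ if there is a constant $C$ such that, for every large fixed $M$,
$$\mathbb P(\mathbb E_vY^2>C\varepsilon_M^2)\to0\qquad\text{as }n\to\infty .$$
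Two such bounds can be multiplied if one factor does not depend on $v$.

For fixed $M$, all the norms estimated below are at most $C_Me^{C_M\|W\|_{op}}(1+|g|)(1+|v|)$, whose moments are bounded in $n$. Hence $Y\lesssim\varepsilon_M$ implies $\limsup_n\mathbb EY^2\le C\varepsilon_M^2$. For the same reason, convergence in probability implies convergence in mean.

## C.1 THE FORWARD PROCESS

Let $h^M$ be the Euler polygon with $M$ steps. Gronwall's inequality gives $|h-h^M|+|\dot h-\dot h^M|\le C/M$ for almost every $t$. So the empirical path laws of $h$ and $h^M$ are within $C/M$ in the Wasserstein distance over $H^1$.

For fixed $M$, Lemma A.1 shows that the empirical law of $h^M$ converges to the law of a centered Gaussian polygon $u^M$. Its slopes are independent of $u^M_0$ and have covariances $\mathbb E\phi(u^M_{t_\ell})\phi(u^M_{t_{\ell'}})$.

The laws of the $u^M$ are therefore a Cauchy sequence. Their limit is Gaussian, and it inherits the independence and the covariance identity. This proves (i). The maps $y\mapsto\phi(y(t))$ are Lipschitz on $H^1$ uniformly in $t$, which gives the first limit in (ii).

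## C.2 THE BACKWARD PROCESS

**Lemma C.1.** *Let $\tilde h$ depend only on $(W,g)$, with $\sup_t|h-\tilde h|\lesssim\varepsilon\le1$. Let $\mathcal A$ be either $\Pi$ or evaluation at the right endpoint of each cell. Suppose that*
$$\dot{\tilde\lambda}=-\phi'(\tilde h)\odot W^\top(\mathcal A\tilde\lambda+\tilde d),\qquad\tilde\lambda(T)=\phi'(\tilde h(T))\odot v.$$
*Then $\epsilon=\lambda-\tilde\lambda$ satisfies*
$$|\epsilon(T)|+\|\dot\epsilon\|\le C\big(\Theta+\|\lambda-\mathcal A\lambda\|+\|\tilde d\|\big),$$
*where $\Theta\lesssim\varepsilon$ if $k\ge2$, and $\Theta\lesssim\varepsilon^{1/3}$ if $k=1$.*

*Proof.* Put $\Delta=\phi'(h)-\phi'(\tilde h)$ and $\Theta=|\Delta(T)\odot v|+\|\Delta\odot W^\top\lambda\|$. Then
$$\dot\epsilon=-\Delta\odot W^\top\lambda-\phi'(\tilde h)\odot W^\top(\lambda-\mathcal A\lambda+\mathcal A\epsilon-\tilde d).$$
The operator $\mathcal A$ is bounded in the supremum norm on each cell. The discrete Gronwall inequality therefore bounds $\sup_t|\epsilon|$ by the asserted right side. The equation then bounds $\|\dot\epsilon\|$.

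The vector $W^\top\lambda(t)$ is the image of $v$ under a matrix of norm at most $C$ that does not depend on $v$. Each of its coordinates thus has variance at most $C$ given $(W,g)$. This gives
$$\mathbb E_v\Theta^2\le C\big(|\Delta(T)|^2+\|\Delta\|^2\big).$$
If $k\ge2$, then $\phi'$ is Lipschitz and the claim follows.

If $k=1$, then $|\Delta_i|\le C|h_i-\tilde h_i|+C\mathbf 1\{|h_i|\le|h_i-\tilde h_i|\}$. For $0<\theta\le1$, this yields
$$|\Delta(t)|^2\le\frac Cn\#\{i:|h_i(t)|\le\theta\}+C\theta^{-2}|h(t)-\tilde h(t)|^2 .$$
The fraction of such neurons converges to $\mathbb P(|u_t|\le\theta)\le\theta$, and its time integral converges as well. Take $\theta=\varepsilon^{2/3}$. ∎

Apply the lemma to backpropagation through the Euler network, with $\tilde h$ the step function of Euler iterates. The resulting polygon $\lambda^M$ satisfies $\sup_t|\lambda-\lambda^M|\lesssim M^{-1/3}$.

By Lemma A.1, the kernel of $\lambda^M$ converges uniformly to a kernel $D^M$. This kernel satisfies (4), with $\Gamma$ computed from $u^M$ and with the arguments of the integrand rounded to nodes. The $D^M$ are uniformly Cauchy. The discrete versions of $\Gamma$ converge boundedly to $\Gamma$, because $\phi'$ is continuous away from zero and $u_t$ has a density. Hence $\lim_MD^M$ is the unique solution of the Volterra equation (4). This proves (ii). ∎

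Let $p$ be a centered Gaussian process with covariance $D$, and let $v_0\sim\mathcal N(0,1)$, with $u,p,v_0$ independent. By (4), the process

$$\Lambda_t=\phi'(u_T)v_0+\int_t^T\phi'(u_s)p_s\,ds \tag{12}$$

satisfies $\mathbb E\Lambda_s\Lambda_t=D(s,t)$.

# D PROOF OF THEOREM 4.3

## D.1 REGULARITY AND ZEROS

Call a process *regular of order $m$* if its paths lie in $H^m$, and each moment of its derivatives up to order $m$ is essentially bounded in $t$. If $X$ is regular of order $m$, so is a centered Gaussian process with the same second moments. Indeed, $t\mapsto X_t$ belongs to $W^{m,\infty}([0,T];L^2(\mathbb P))$, and isometries preserve this property.

If $u$ is regular of order $m\le k$, the chain rule shows that $\phi(u)$ is too, and hence so is $\dot u$. By induction, $u$ is regular of order $k+1$. If $p$ is regular of order $m\le k-1$, then (12) makes $\Lambda$, and hence $p$, regular of order $m+1$. So $p$ is regular of order $k$.

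The critical values of the $C^1$ path $\xi$ form a null set, and $u_0$ has a density and is independent of $\xi$. Almost surely, then, $u$ has finitely many zeros, all simple and interior.

Gaussian integration by parts in $u_0$ and monotonicity of $\phi$ give
$$\operatorname{Var}(\xi_t-\xi_s)=\mathbb E\Big(\int_s^t\phi(u)\Big)^2\ge\Big(\mathbb E\,u_0\int_s^t\phi(u)\Big)^2=\Big(\int_s^t\mathbb E\phi'(u)\Big)^2\ge c(t-s)^2 .$$
Given $\xi$, the density of $u_s$ is at most one. Consequently,

$$(u_s,u_t)\text{ has density at most }C/|t-s|. \tag{13}$$

Define $r_\ell(y)=\int_{J_\ell}|\Pi^\perp\dot y|$, which bounds $\sup_{J_\ell}|\mathcal Ry|$. Write $r_\ell=r_\ell(u)$, and let
$$Z_\ell=\Big\{\min_{J_\ell}|u|\le r_\ell\Big\}.$$
This event occurs in particular when $u$ has a zero in $J_\ell$.

**Lemma D.1.** *Let $N_0$ be a continuous seminorm of $(u,p)\in H^2\times H^1$ with $\mathbb EN_0^2\le C$. For $m\ge1$ and $|\ell-\ell'|\ge2$,*
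$$\mathbb E[N_0^m\mathbf 1_{Z_\ell}]\le C_m\beta,\qquad\mathbb E[N_0^m\mathbf 1_{Z_\ell\cap Z_{\ell'}}]\le C_m\beta^2 .$$

*Proof.* We prove the second bound first. Let $H$ be the smallest interval containing both cells, and let $\delta$ be its length. Put
$$N=N_0+\sup|\dot u|+\beta^{-2}(r_\ell+r_{\ell'})+\delta^{-1}\int_H|\ddot u| .$$
Since $r_\ell\le C\beta\int_{J_\ell}|\ddot u|$, we have $\mathbb EN^2\le C$.

On $Z_\ell\cap Z_{\ell'}$, each cell contains a point where $|u|\le\beta^2N$, and these points are at least $\beta$ apart. The mean value theorem gives a point of $H$ where $|\dot u|\le2\beta N$. Hence $\sup_H|\dot u|\le3\delta N$, and so $|u_{t_\ell}|,|u_{t_{\ell'}}|\le4\beta\delta N$. Lemma A.5 and (13) give the bound $C_m(\beta\delta)^2/\delta\le C_m\beta^2$.

For the first bound, take $\ell'=\ell$ in the definition of $N$. On $Z_\ell$ we have $|u_{t_\ell}|\le C\beta N$, and Lemma A.5 applies with $d=1$. ∎

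## D.2 THE STRUCTURE OF THE KERNELS

Let $X$ be $\phi(u)$ or $\Lambda$. Its $k$-th derivative is absolutely continuous between the zeros of $u$, and jumps at them. Thus
$$\mu:=X^{(k+1)}=Y_t\,dt+\nu,\qquad\nu=\sum_{\tau:\,u_\tau=0}w_\tau\delta_\tau,$$
where $\mathbb E\int Y^2<\infty$, and
$$w=\kappa\operatorname{sgn}(\dot u)\,\dot u^k\quad\text{for }X=\phi(u),\qquad w=-\kappa\operatorname{sgn}(\dot u)\,\dot u^{k-1}p\quad\text{for }X=\Lambda .$$

Let $\gamma$ be the standard normal density, and put $\alpha(t)=\mathbb E[w_t^2|\dot\xi_t|\gamma(\xi_t)]$. This equals $(2\pi q)^{-1/2}\,\mathbb E[w_t^2|\dot u_t|\mid u_t=0]$. In the two cases, Gaussian moments give

$$a=\frac{\kappa^2\,2^kk!\,\varsigma^{2k+1}}{\pi\sqrt q},\qquad b=\frac{\kappa^2\,2^{k-1}(k-1)!\,\varsigma^{2k-1}D(t,t)}{\pi\sqrt q}. \tag{14}$$

Both functions are continuous. They are strictly positive, because $\operatorname{Var}\dot\xi_t=\Sigma(t,t)>0$ and $D(t,t)\ge\Gamma(T,T)>0$.

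**Lemma D.2.** *The form $\varphi\mapsto\mathbb E(\int\varphi\,d\mu)^2$ on continuous functions defines a bounded operator $B_X$ on $L^2[0,T]$. It differs from multiplication by $\alpha$ by a compact operator.*

*Proof.* Integrating over $u_0$ with the area formula gives $\mathbb E\sum_\tau w_\tau^2\varphi(\tau)^2=\int\alpha\varphi^2$.

Next, let $O\subset(0,T)^2$ be open. For large $M$, the pairs of distinct zeros in $O$ lie in distinct squares $J_\ell\times J_{\ell'}\subset O$ with $|\ell-\ell'|\ge2$. There are at most $\operatorname{Leb}(O)/\beta^2$ such squares. Also $|w|\le CN_0^k$ for $N_0=\sup|\dot u|+\sup|p|$. Fatou's lemma and Lemma D.1 give
$$\mathbb E\sum_{\tau\ne\tau'}|w_\tau w_{\tau'}|\,\mathbf 1_O(\tau,\tau')\le C\operatorname{Leb}(O).$$
So the off-diagonal part of $\mathbb E(\int\varphi\,d\nu)^2$ has a bounded integral kernel, and is compact.

In particular, $\varphi\mapsto\int\varphi\,d\nu$ is bounded from $L^2[0,T]$ to $L^2(\mathbb P)$. The map $\varphi\mapsto\int\varphi Y$ is Hilbert–Schmidt. Hence all the terms involving $Y$ are compact. ∎

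Let $\mathcal V$ denote integration from $0$. Then

$$X=\mathcal V^{k+1}\mu+(\text{a polynomial of degree at most }k), \tag{15}$$

and the coefficients of the polynomial are square integrable.

**Lemma D.3.** *For $X=\phi(u)$ and $X=\Lambda$, we have $\mathbb E\int_{J_\ell}(\Pi^\perp X)^2\le C\beta^{2k+2}$. Moreover,*
$$\|\Pi^\perp\Sigma\,\Pi^\perp\|_{op}\le C\beta^{2k+2},\qquad \mathbb Er_\ell^2\le C\beta^{2k+3}.$$

*Proof.* By (15), the second-moment operator of $\Pi^\perp X$ is $KB_XK^*$, where $K=\Pi^\perp\mathcal V^{k+1}$. If $\varphi$ is supported in one cell, then $\mathcal V^{k+1}\varphi$ is a polynomial of degree at most $k$ on every other cell. So $K$ is block diagonal. By scaling, each block is $\beta^{k+1}$ times a fixed Hilbert–Schmidt operator. This proves the first two bounds. The third follows from the Cauchy–Schwarz inequality, since $\dot u$ and $\phi(u)$ have the same second moments. ∎

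## D.3 COUNTING SINGULAR VALUES

The last step is a Weyl law in the manner of Birman & Solomyak (1970). Define $S_X:L^2[0,T]\to L^2(\mathbb P)$ by $S_X\varphi=\int\varphi X$. By polar decomposition, the $s_j$ are the singular values of $S_\Lambda S_{\phi(u)}^*$. By (15), they have the same asymptotics as those of
$$B_\Lambda^{1/2}\,\mathcal H\,B_{\phi(u)}^{1/2},\qquad\mathcal H=(\mathcal V^{k+1})^*\mathcal V^{k+1}.$$
Approximating the square root by polynomials shows that $B_X^{1/2}-\sqrt\alpha$ is compact. Since $a$ and $b$ are bounded below, Lemma A.4 reduces the problem to $\sqrt b\,\mathcal H\sqrt a$.

Replacing $a$ and $b$ by close step functions changes every singular value by a factor arbitrarily close to one. Suppose, then, that they are constant on each interval $J$ of a finite partition. Up to finite rank, $\mathcal V$ is the direct sum of the periodic integration operators on these intervals. Those are diagonal in the Fourier basis, with eigenvalues $|J|/(2\pi\mathrm il)$ for $l\in\mathbb Z\setminus\{0\}$.

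Up to finite rank, $\sqrt b\,\mathcal H\sqrt a$ is therefore diagonal with entries $\sqrt{a_Jb_J}\,(|J|/2\pi l)^{2k+2}$. The number of entries larger than $s$ is
$$s^{-\frac1{2k+2}}\cdot\frac1\pi\sum_J|J|\,(a_Jb_J)^{\frac1{4k+4}}+O(1).$$
Refining the partition gives $s_j\sim(A/j)^{2k+2}$ with $A=\pi^{-1}\int_0^T(ab)^{1/(4k+4)}$. By (14), this is (5). ∎

# E PROOF OF THEOREM 4.4

For fixed $M$, the functionals $r_\ell$ and $\mathcal J$ are Lipschitz on $H^1$. By Proposition 4.2, their empirical second moments converge to those under $u$. Lemma D.3 then gives $\sup_t|R|\lesssim\beta^{k+3/2}$. By Lemma B.1, Algorithm 1 of degree $k$ satisfies

$$\sup_t|h-\hat h|+\sup_t|\Psi|\lesssim\beta^{k+3/2}\qquad\text{for every }k\ge1. \tag{16}$$

Now let $k=1$. We show that $\mathbb E\mathcal J(u)^2\le C\beta^7$.

Outside $Z_\ell$, the paths $u$ and $u-\mathcal Ru$ stay in a single half-line throughout $J_\ell$, and $\phi'$ is Lipschitz there. Since $\mathcal Ru$ has mean zero on the cell, we may subtract $\phi'(u_{t_\ell})\mathcal Ru$ from the integrand. The $\ell$-th term of $\mathcal J(u)$ is then at most $C\beta r_\ell(\beta\sup|\dot u|+r_\ell)$. All moments of a Gaussian seminorm are comparable, so this bound has $L^2(\mathbb P)$ norm $O(\beta^{9/2})$. Summing over the cells gives $O(\beta^{7/2})$.

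On $Z_\ell$, the term is at most $C\beta r_\ell$. Apply Lemma D.1 with $N_0=\beta^{-5/2}(r_\ell+r_{\ell'})$, using its first bound when $|\ell-\ell'|\le1$. This gives
$$\mathbb E\Big(\sum_\ell\beta r_\ell\mathbf 1_{Z_\ell}\Big)^2\le C\beta^7(M\beta+M^2\beta^2)\le C\beta^7 .$$

Thus $|\mathcal J(h)|\lesssim\beta^{7/2}$. We also have $\max_\ell\int_{J_\ell}|R|\lesssim\beta^{7/2}$. Lemma B.1 and $R(T)=0$ yield

$$|h(T)-\hat h(T)|+\sup_t|\Psi|\lesssim\beta^{7/2}\qquad\text{for }k=1. \tag{17}$$

Finally, $\hat h$ does not depend on $v$, so the mean squared error of the output is $\mathbb E|\psi(T)|^2$. ∎

# F PROOFS OF LEMMA 4.5 AND THEOREM 4.6

## F.1 THE PRELIMINARY RUN

Compute $\hat h$ by Algorithm 1 of degree $k$. Set $\hat\lambda(T)=\phi'(\hat h(T))\odot v$, and move backward through the cells. On $J_\ell$, start from $z^0\equiv\hat\lambda(t_{\ell+1})$ and iterate
$$z^{j+1}(t)=\hat\lambda(t_{\ell+1})+\int_t^{t_{\ell+1}}\phi'(\hat h)\odot W^\top\Pi z^j,\qquad j=0,\dots,k .$$
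Set $\hat\lambda=z^{k+1}$ on that cell. At the end, multiply the coefficients of $\Pi\phi(\hat h)$ by $W$, and those of $\Pi\hat\lambda$ by $W^\top$. The total cost is at most $4(k+1)^2M$, and

$$Q_0^\perp\Pi\phi(\hat h)=0,\qquad P_0^\perp\Pi\hat\lambda=0. \tag{18}$$

Put $\hat G=\hat\lambda\otimes\phi(\hat h)$, $\epsilon=\lambda-\hat\lambda$ and $\eta=|\epsilon(T)|+\|\dot\epsilon\|$.

For a path $z$, let $\|z\|_*$ be the supremum of $|\int\varphi z|$ over scalar functions $\varphi$ of unit $L^2$ norm. Then $\|z\|_*\le\|z\|$, and estimating row by row gives $\|y\otimes z\|_F\le\|y\|\,\|z\|_*$. The square of $\|z\|_*$ is the operator norm of the kernel $\langle z(s),z(t)\rangle$. Proposition 4.2 and Lemma D.3 therefore give
$$\|\Pi^\perp\phi(h)\|_*\lesssim\beta^{k+1},\qquad\|\Pi^\perp\lambda\|\lesssim\beta^{k+1/2}.$$

Lemma C.1 applies with $\mathcal A=\Pi$ and $\tilde d=\Pi(z^k-z^{k+1})$, where $|\tilde d|\le C|v|\beta^{k+1}$. Together with (16), it gives
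$$\eta\lesssim\beta^{5/6}\quad(k=1),\qquad\eta\lesssim\beta^{k+1/2}\quad(k\ge2).$$
In both cases, $\eta\lesssim\beta^{k-1/6}$. Now decompose
$$G-\hat G=\epsilon\otimes\phi(\hat h)+\hat\lambda\otimes\psi+\epsilon\otimes\psi .$$

By (18), the first term agrees with $\Pi^\perp\epsilon\otimes\Pi^\perp\phi(\hat h)$ after right multiplication by $Q_0^\perp$. Since $\|\Pi^\perp\epsilon\|\le\beta\eta$, it contributes at most
$$\beta\eta\,\big(\|\Pi^\perp\phi(h)\|_*+\|\psi\|\big)\lesssim\beta^{2k+11/6}.$$

By (18), the second term agrees with $\Pi^\perp\hat\lambda\otimes\psi$ after left multiplication by $P_0^\perp$. It contributes at most
$$\big(\|\Pi^\perp\lambda\|+\beta\eta\big)\|\psi\|\lesssim\beta^{2k+2}.$$

Integration by parts turns the third term into $\frac1n\epsilon(T)\Psi(T)^\top-\dot\epsilon\otimes\Psi$. Its norm is at most $C\eta\sup_t|\Psi|\lesssim\beta^{2k+2}$, by (17) if $k=1$ and by (16) if $k\ge2$.

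Squaring the sum of these bounds proves Lemma 4.5. ∎

## F.2 THE GRADIENT AND ITS SPECTRUM

We first justify (6). For fixed $W$ and $t$, the map $g\mapsto h(t)$ is bi-Lipschitz, so $h(t)$ has a density. Almost surely, no $h_i(T)$ vanishes, and each $h_i$ vanishes only on a null set of times. On this event, dominated convergence justifies linearizing (1) in $W$, and (3) gives (6). Moreover, $f$ is locally Lipschitz in $W$.

For any solver, put $X=P^\perp GQ^\perp$. By Lemma A.2, this is the gradient of $f$ in the Gaussian directions that remain unexplored. Lemma A.3 gives

$$\|\mathbb E[X\mid\mathcal F]\|_F^2\le\operatorname{Var}(f\mid\mathcal F)\le\mathbb E\big[\|X\|_F^2\mid\mathcal F\big]. \tag{19}$$

Let $\tau_r(H)$ be the Frobenius distance from a matrix $H$ to the matrices of rank at most $r$. Let $\Sigma_n$ and $D_n$ be the empirical kernels of Proposition 4.2(ii). The nonzero singular values of $G$ are those of $D_n^{1/2}\Sigma_n^{1/2}$, and $\|G\|_F^2=\iint\Sigma_nD_n$. Uniform convergence of the kernels gives convergence of each singular value and of the sum of their squares. Hence

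$$\lim_{n\to\infty}\mathbb E\,\tau_r(G)^2=\sum_{j>r}s_j^2. \tag{20}$$

Take $M=\lfloor L/\log L\rfloor$ and $L_0=4(k+1)^2M$. Then $L_0=o(L)$, and the bound of Lemma 4.5 is $o(L^{-(4k+3)})$.

## F.3 THE LOWER BOUND

Take any solver with $L$ products, and append the preliminary run to it. Let $P$, $Q$ and $\mathcal F$ refer to the combined solver. Both the original estimate $\hat f$ and the matrix $\hat X=P^\perp\hat GQ^\perp$ are $\mathcal F$-measurable. By (19),
$$\mathbb E(\hat f-f)^2\ge\mathbb E\|X\|_F^2-\mathbb E\|X-\mathbb E[X\mid\mathcal F]\|_F^2\ge\mathbb E\|X\|_F^2-\mathbb E\|X-\hat X\|_F^2 .$$

The matrix $G-X=PG+P^\perp GQ$ has rank at most $L+L_0$, so $\|X\|_F\ge\tau_{L+L_0}(G)$. The ranges of $P$ and $Q$ contain those of $P_0$ and $Q_0$, so $\|X-\hat X\|_F\le\|P_0^\perp(G-\hat G)Q_0^\perp\|_F$. Neither bound depends on the solver. By (20),

$$\liminf_n\mathrm{MSE}_n(L)\ge\sum_{j>L+L_0}s_j^2-o(L^{-(4k+3)}). \tag{21}$$

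## F.4 THE UPPER BOUND

Perform the preliminary run, and put $X_0=P_0^\perp GQ_0^\perp$ and $\hat X_0=P_0^\perp\hat GQ_0^\perp$. Multiply the leading $r=L-L_0$ right singular vectors of $\hat X_0$ by $W$. Return $\mathbb E[f\mid\mathcal F]$.

For this solver, $X=X_0Q^\perp$ and $\|\hat X_0Q^\perp\|_F\le\tau_r(\hat X_0)$. The function $\tau_r$ is 1-Lipschitz, and $\tau_r(X_0)\le\tau_r(G)$. Therefore
$$\|X\|_F\le\tau_r(G)+2\|X_0-\hat X_0\|_F .$$
By (19), (20) and Lemma 4.5,

$$\limsup_n\mathrm{MSE}_n(L)^{1/2}\le\Big(\sum_{j>L-L_0}s_j^2\Big)^{1/2}+o(L^{-(2k+3/2)}). \tag{22}$$

By Theorem 4.3, the tails in (21) and (22) are both asymptotic to $A^{4k+4}L^{-(4k+3)}/(4k+3)$. This proves Theorem 4.6. ∎

# G PROOF OF THEOREM 4.8

Fix $L$. After the linear solver stops, run $M$ Euler steps from $g$, with $M$ large but independent of $n$. The Euler endpoint is $g+Wm$, where $m=\beta\sum_{\ell<M}\phi(h^M(t_\ell))$. It lies within $C/M$ of $h(T)$. The solver's estimate has the form $c'g+W\hat m$, where $c'$ is a scalar and $\hat m$ is a linear combination of its $L$ requested vectors.

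**Reduction to a fixed dimension.** Orthonormalize the $r=L+M$ requested vectors in order, adding a new direction whenever a request is redundant. Call the resulting vectors $e_j$. By Lemma A.2, the vectors $\zeta_j=\sqrt nWe_j$ are independent standard Gaussians, independent of $g$. Thus the rows $\omega_i=(g_i,\zeta_{1i},\dots,\zeta_{ri})$ are i.i.d. standard Gaussian vectors.

For $y$ in the span of the $e_j$, the coordinate $(Wy)_i$ is a linear form in the last $r$ entries of $\omega_i$. Its coefficient vector does not depend on $i$ and has Euclidean norm $|y|$. The empirical covariance of the $\omega_i$ tends to the identity. So, with probability tending to one, $|c''g+Wy|\ge|y|/2$ for all such $y$ and all real $c''$. It therefore suffices to prove $|m-\hat m|\ge cL^{-2}$, with $c$ independent of all large $M$.

We have $(m-\hat m)_i=F(\omega_i)$, where $F$ is a sum of $r$ terms of the form $\mathbf 1\{\alpha\cdot\omega>0\}\,\alpha'\cdot\omega$. Each set $\{|F|>\varepsilon\}$ is a Boolean combination of a bounded number of half-spaces. These sets form a class of finite VC dimension, so their empirical frequencies converge uniformly to their Gaussian probabilities. We may thus freeze all coefficients and evaluate $F$ at a fresh standard Gaussian vector $\omega=(x,\zeta)$.

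**A convexity obstruction.** At $\omega$, the Euler polygon becomes $x+\xi(t)$, with $\xi$ linear in $\zeta$. Its first slope has standard deviation at most $C$. Successive slopes differ by variables of standard deviation $|\phi(h^M(t_{\ell+1}))-\phi(h^M(t_\ell))|\le C/M$. Hence $\mathbb E\sup|\dot\xi|\le C$.

Since $\phi\ge0$, keeping only the terms of $m$ with $t_\ell<s$ gives $|m|\ge s(|\phi(g)|-Cs)\ge c$ for a small fixed $s$. So $\operatorname{Var}\xi(T)=|m|^2\ge c$. It follows that there are constants $c_0,B>0$ such that, with probability at least $c_0$, both $\xi(T)\ge1$ and $\sup|\dot\xi|\le B$.

Fix such a $\zeta$, and put $F_0(x)=\int_0^T(x+\xi(t))_+dt$. Its derivative is $\operatorname{Leb}\{t:\xi(t)>-x\}$, which increases at rate at least $1/B$ on $[-1,0]$. The function representing $m$ is within $BT^2/M$ of $F_0$. The function $\hat F$ representing $\hat m$ is affine in $x$ on each of at most $L+1$ intervals.

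On an interval where a function has second derivative at least $1/B$, the set where its absolute value is at most $2\varepsilon$ has length at most $C\sqrt{B\varepsilon}$. To see this, treat separately the interval where its slope is at most $\sqrt{\varepsilon/B}$ in absolute value and the two monotone pieces on either side.

Take $\varepsilon=c_1L^{-2}$ with $c_1$ small. Summing over the $L+1$ intervals shows that $|F_0-\hat F|>2\varepsilon$ on at least half of $[-1,0]$. For $M\ge BT^2/\varepsilon$, we obtain
$$\mathbb P(|F(\omega)|>\varepsilon)\ge c_0\gamma(1)/2 .$$
Thus $|m-\hat m|\ge cL^{-2}$ with probability tending to one. Choosing $M$ so large that the Euler error is negligible proves the lower bound.

**The midpoint rule.** For neuron $i$, the midpoint quadrature errors of $\int\phi(h_i)$ sum in absolute value to at most $\beta^2V(h_i)$. The half-step predictor has local error $O(\beta^2)$ in the norm $|\cdot|$, and it enters each step with a factor $\beta$. By (9) and the discrete Gronwall inequality, the global error is $O(\beta^2)$. ∎
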